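# Non-Stochastic Experts with Unbiased Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with $n$ experts over $T$ time-steps when the forecaster sees only a counter, which reports the cumulative payoffs to additive accuracy $\beta$. Kanade, Liu and Radunović showed that such a counter can force regret $\Omega(\sqrt{\beta T})$. Their counter lags behind the truth, whereas randomized counters are often unbiased. We determine the minimax regret when each reading is promised to be unbiased, while the errors may be arbitrarily correlated and may depend on the input. For two experts it is $\Theta(\rho)$, where $\rho=\sqrt T+(\beta^3T)^{1/4}$. For $n$ experts it is $\sqrt T+\min\{\sqrt n\,\rho,\ (\beta^2T)^{1/3}\}$, up to logarithmic factors. Thus regret grows polynomially in the number of experts before it saturates, although every expert is observed at every step. Memory is necessary: among forecasters that use only the latest reading, which include all regularized leaders, the optimal regret for two experts is $\Theta(\sqrt T+(\beta^2T)^{1/3})$.

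## 1 Introduction

In the non-stochastic experts problem, a forecaster selects one of $n$ experts at each of $T$ time-steps and collects that expert's payoff. An adversary chooses the payoffs. The forecaster's regret is the amount by which its total falls short of the best expert's total, and the optimal regret is $O(\sqrt{T\log n})$ [2].

Hedge [1], follow the perturbed leader [3] and the other regularized leaders consult the past only through the cumulative payoff vector. When payoffs are scattered over many machines, it is natural to maintain this vector approximately and run a forecaster on the approximation. Kanade, Liu and Radunović [4] call such methods *distributed counter algorithms*. They prove that a counter of accuracy $\beta$ can force regret $\Omega(\sqrt{\beta T})$.

The counter in their proof is refreshed once every $\beta$ steps, so it errs systematically towards the past. Many counters in actual use are instead correct in expectation. Examples are the distributed counter of Huang, Yi and Zhang [5, Lemma 2.1], randomized rounding, and the private tree counter [6].

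Unbiasedness is a weak promise, because it concerns one reading at a time. An error may persist for a long time, and its variance may depend on the payoffs. Differences of consecutive readings need not be unbiased given the past, so the usual analysis of noisy feedback does not apply. We ask:

> *How much regret must a forecaster suffer if all it knows about its counter is that the counter is accurate and unbiased?*

## 2 Models and Summary of Results

Throughout, $n,T\ge2$ and $1\le\beta\le T$, and all implicit constants are absolute. The payoff vectors are $p^1,\dots,p^T\in[-1,1]^n$. Using $[0,1]^n$ would change only constants. Let $P^t=\sum_{s\le t}p^s$. An *unbiased counter of accuracy $\beta$* is a sequence of random *readings* $Y^0,\dots,Y^{T-1}\in\mathbb R^n$ such that
$$\mathbb E[Y^t]=P^t\qquad\text{and}\qquad \|Y^t-P^t\|_\infty\le\beta\ \text{ almost surely.}$$

**Goal:** At step $t$ the forecaster has seen $Y^0,\dots,Y^{t-1}$ and nothing else. It draws an expert from a distribution $w^t$. It knows $n,T,\beta$ and seeks to minimize the expected regret
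$$\max_iP^T_i-\mathbb E\sum_{t=1}^T\langle w^t,p^t\rangle .$$

**Adversaries:** The adversary is oblivious. Before play begins it fixes an *instance*, which consists of the payoffs and the joint law of the readings.

We write
$$\rho=\sqrt T+(\beta^3T)^{1/4},\qquad \Phi=\sqrt T+\min\big\{\sqrt n\,\rho,\ (\beta^2T)^{1/3}\big\}.$$
Note that $\beta\le\rho$. We consider two kinds of forecaster.

**1. Full-History Model:** The forecaster may use all past readings. Let $V(n,T,\beta)$ be the minimax expected regret.

**Theorem 1.** $V(2,T,\beta)=\Theta\big(\sqrt T+(\beta^3T)^{1/4}\big)$.

In particular, two experts admit regret $O(\sqrt T)$ exactly when $\beta=O(T^{1/3})$. Without unbiasedness this requires $\beta=O(1)$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that for all $n,T,\beta$,*
$$c\,\Phi/\ln T\ \le\ V(n,T,\beta)\ \le\ C\,\Phi\ln n .$$

**2. Memoryless Model:** The choice at step $t$ depends only on $t$, the reading $Y^{t-1}$ and the forecaster's random bits. This covers every regularized or perturbed leader run on the counter, with any preset schedule of learning rates.

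**Theorem 3.** *The minimax expected regret of memoryless forecasters is $\Omega(\sqrt T+(\beta^2T)^{1/3})$ and $O\big((\sqrt T+(\beta^2T)^{1/3})\ln n\big)$.*

For example, when $\beta=\sqrt T$ the rates are as follows, ignoring logarithms.

| Counter | Forecaster | Regret |
|---|---|---|
| possibly biased [4] | any | $T^{3/4}$ |
| unbiased | memoryless | $T^{2/3}$ |
| unbiased | any, $n\ge T^{1/12}$ | $T^{2/3}$ |
| unbiased | any, $n\le T^{1/12}$ | $\sqrt n\,T^{5/8}$ |

**Scope of the Lower Bounds:** Our lower bounds concern forecasters that treat the counter as a black box. They are not communication lower bounds. A forecaster that designs its own counter, or also sees some payoffs directly, may do better.

**Related Work:** The closest result is Theorem 4 of [4], described above. Work on private online learning analyzes noisy cumulative sums in two ways. A first-order perturbation argument, as in Kairouz et al. [8], gives bounds of the form $\sqrt{\beta T}$. We know of no better earlier bound for general unbiased counters. Agarwal and Singh [7] show that the error costs only an additive term when it has the same law at every step, since it then acts like the perturbation in [3]. Theorem 1 shows that unbiasedness alone does not give an $O(\sqrt T+\beta)$ bound.

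Koloskova et al. [9] study gradient descent on a fixed smooth objective with linearly correlated noise. Resler and Mansour [10] study experts with fresh noise at each step. Woodruff and Zhou [11] give recent protocols for distributed experts, in which the protocol chooses its own estimators.

Our algorithm borrows from [4] the idea of paying for stale predictions with gains made on short-term trends. Its lazy tracker is the play operator from the theory of hysteresis [13]. Our lower bounds use a finite version of the two-envelope puzzle [12] and the dyadic factorization that underlies [6].

## 3 Full-history model

### 3.1 Upper Bounds

For $\lambda>0$ let
$$M_\lambda(y)=\lambda\ln\Big(\frac1n\sum_ie^{y_i/\lambda}\Big),\qquad q_\lambda=\nabla M_\lambda .$$
Thus $q_\lambda(y)$ is the Hedge distribution. The function $M_\lambda$ is convex, $M_\lambda(0)=0$, and $\max_iy_i-\lambda\ln n\le M_\lambda(y)\le\max_iy_i$.

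Up to powers of $\lambda$, the first three derivatives of $M_\lambda$ are the mean, covariance and third central moment under $q_\lambda$. As multilinear forms on $\ell_\infty$, they therefore have norms at most $1$, $1/\lambda$ and $2/\lambda^2$. In particular, $\|q_\lambda(y)-q_\lambda(y')\|_1\le\|y-y'\|_\infty/\lambda$.

We use unbiasedness through Taylor's theorem. If the second derivative of $F$ has norm at most $C$ everywhere, then
$$|\mathbb E F(Y^t)-F(P^t)|\le C\beta^2/2. \tag{1}$$

**Lemma 1.** *On every instance,*
$$\mathbb E\sum_t\langle q_\lambda(Y^{t-1}),p^t\rangle\ge M_\lambda(P^T)-\frac T{2\lambda}-\frac{T\beta^2}{\lambda^2}.$$
*Hence Hedge with $\lambda=\sqrt T+(\beta^2T)^{1/3}$ has expected regret at most $\lambda(\ln n+2)$.*

*Proof.* By (1), replacing $Y^{t-1}$ with $P^{t-1}$ changes each expected term by at most $\beta^2/\lambda^2$. Also $\langle q_\lambda(P^{t-1}),p^t\rangle\ge M_\lambda(P^t)-M_\lambda(P^{t-1})-1/(2\lambda)$. Sum over $t$. ∎

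**Algorithm Description:** The algorithm LHM (lazy Hedge with momentum) appears in Figure 1. It runs Hedge on a tracker $c$ that moves only when it is $4\beta$ away from its target. It also bets on the gap between target and tracker. This bet is linear in the target, so errors of mean zero do not affect it, and its gains pay for all movement of the tracker.

The bet requires a little probability on every expert, which is expensive for experts far behind. We therefore measure each expert against a slowly varying benchmark and cut off large deficits smoothly. Set $\lambda=\sqrt{\beta T}$ and
$$Z_i(y)=\phi\big(y_i-M_\lambda(y)\big),\qquad \phi(u)=\begin{cases}u&u\ge0,\\ \lambda\tanh(u/\lambda)&u<0.\end{cases}$$

> **LHM**$(n,T,\beta)$
>
> **set** $\lambda=\sqrt{\beta T}$; $\eta=32\sqrt n\,\rho$; $\gamma=32n\beta/\eta$; $c^{-1}=0$; replace $Y^0$ by $0$
>
> **for** $t=0,\dots,T-1$:
>
> 1. For each $i$, let $c^t_i$ be the point of $[Z_i(Y^t)-4\beta,\ Z_i(Y^t)+4\beta]$ nearest to $c^{t-1}_i$.
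> 2. Let $\alpha^t=(1-\gamma)\,q_\eta(c^t)+\frac4\eta\big(Z(Y^t)-c^t+4\beta\mathbf 1\big)$.
> 3. **Play** $w^{t+1}=q_\lambda(Y^t)+\sum_i\alpha^t_i\,\nabla Z_i(Y^t)$.

*Figure 1: Lazy Hedge with momentum.*

Suppose $\gamma\le1$. The second term of $\alpha^t$ lies in $[0,\gamma/n]^n$, so $\alpha^t\ge0$ and $\sum_i\alpha_i^t\le1$. Moreover, $\nabla Z_i=\phi'\cdot(\mathbf e_i-q_\lambda)$ with $\phi'\in[0,1]$. Hence $w^{t+1}$ is a probability distribution.

**Lemma 2.** *If $\sqrt n\,\beta\le\rho$, which means $\gamma\le1$, then LHM has expected regret $O(\sqrt n\,\rho\ln n)$.*

*Proof.* We have $Z(0)=0$, $-\lambda\le Z_i\le\lambda\ln n$, and
$$M_\lambda(y)+\max_iZ_i(y)=\max_iy_i. \tag{2}$$
The function $\phi$ is twice continuously differentiable, $|\phi''|=O(1/\lambda)$, and $\phi''$ is $O(1/\lambda^2)$-Lipschitz. By the chain rule, $Z_i$ is 2-Lipschitz on $\ell_\infty$, and its second derivative has norm $O(1/\lambda)$ and is $O(1/\lambda^2)$-Lipschitz.

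For the analysis, put $Y^T=P^T$ and define $c^T$ by line 1 of the algorithm. We use the following notation.

| Symbol | Definition | Properties |
|---|---|---|
| $z^t$ | $Z(P^t)$ | deterministic |
| $d^t$ | $z^t-z^{t-1}$ | deterministic, $\lVert d^t\rVert_\infty\le2$ |
| $\delta^t$ | $Z(Y^t)-z^t$ | $\lVert\delta^t\rVert_\infty\le2\beta$, and $\lVert\mathbb E\delta^t\rVert_\infty=O(\beta^2/\lambda)$ by (1) |
| $u^t$ | $z^t-c^t$ | $\lVert u^t\rVert_\infty\le6\beta$, $u^0=0$ |
| $\Delta^t$ | $c^t-c^{t-1}$ | $u^t+\Delta^t=u^{t-1}+d^t$ |
| $r^t$ | $q_\eta(c^t)$ | $\lVert r^t-r^{t-1}\rVert_1\le\lVert\Delta^t\rVert_1/\eta$ |

Let $D=\sum_{t=1}^T\|\Delta^t\|_1$ be the total movement of the tracker.

**Step 1:** *The cost of laziness.* Since $d^t=u^t+\Delta^t-u^{t-1}$,
$$\langle r^{t-1},d^t\rangle=\langle r^t,\Delta^t\rangle+\langle r^t,u^t\rangle-\langle r^{t-1},u^{t-1}\rangle-\langle r^t-r^{t-1},u^{t-1}+d^t\rangle .$$
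By convexity, the first term is at least $M_\eta(c^t)-M_\eta(c^{t-1})$. The last inner product is at most $8\beta\|\Delta^t\|_1/\eta$. Summing over $t$ gives
$$\sum_t\langle r^{t-1},d^t\rangle\ge\max_iz_i^T-\eta\ln n-12\beta-\frac{8\beta D}\eta. \tag{3}$$

**Step 2:** *The gain from momentum.* If $\Delta^t_i>0$, then $c^t_i=Z_i(Y^t)-4\beta$, so $u^t_i\ge2\beta$. Similarly, $\Delta^t_i<0$ implies $u^t_i\le-2\beta$. Taking squared norms in $u^t+\Delta^t=u^{t-1}+d^t$, we get
$$\|u^t\|_2^2+4\beta\|\Delta^t\|_1\le\|u^{t-1}\|_2^2+2\langle u^{t-1},d^t\rangle+4n .$$
Therefore
$$\frac4\eta\sum_t\langle u^{t-1},d^t\rangle\ge\frac{8\beta D}\eta-\frac{8nT}\eta. \tag{4}$$

**Step 3:** *Cancellation.* Write
$$\alpha^t=(1-\gamma)r^t+\frac4\eta u^t+\frac4\eta\delta^t+\frac{16\beta}\eta\mathbf 1 ,$$
and split $\sum_t\langle\alpha^{t-1},d^t\rangle$ accordingly. We bound the first two parts by (3) and (4). The terms in $D$ then have a nonnegative sum.

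Because $d^t$ is deterministic, the expectation of the third part has absolute value $O(nT\beta^2/(\eta\lambda))=O(\gamma\lambda)$. The fourth part equals $(16\beta/\eta)\sum_iz^T_i\ge-\gamma\lambda/2$. Since $\max_i z_i^T\le\lambda\ln n$, we obtain
$$\mathbb E\sum_t\langle\alpha^{t-1},d^t\rangle\ge\max_iz^T_i-O\big((\eta+\gamma\lambda)\ln n+\beta+nT/\eta\big). \tag{5}$$

**Step 4:** *The actual payoff.* At step $t$ the algorithm earns $\langle q_\lambda(Y^{t-1}),p^t\rangle+\langle\alpha^{t-1},\tilde d^t\rangle$, where $\tilde d^t_i=\langle\nabla Z_i(Y^{t-1}),p^t\rangle$. The derivative bounds and (1) give
$$\|\tilde d^t-d^t\|_\infty=O(\beta/\lambda),\qquad\|\mathbb E\tilde d^t-d^t\|_\infty=O(1/\lambda+\beta^2/\lambda^2).$$
The vector $\alpha^{t-1}$ is within $\ell_1$-distance $2\gamma+6\beta/\eta\le3\gamma$ of the deterministic distribution $q_\eta(z^{t-1})$. Apply the second estimate to this distribution and the first to the remainder. It follows that replacing $d^t$ by $\tilde d^t$ in (5) costs
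$$O\Big(\frac T\lambda+\frac{T\beta^2}{\lambda^2}+\frac{\gamma\beta T}\lambda\Big)=O(\sqrt T+\beta+\gamma\lambda).$$

Now add the inequality of Lemma 1 and use (2). The expected regret is
$$O\big((\eta+\gamma\lambda)\ln n+nT/\eta+\sqrt T+\beta\big).$$
Finally, $\gamma\lambda=\sqrt n\,(\beta^3T)^{1/2}/\rho\le\sqrt n\,\rho$ and $nT/\eta\le\sqrt n\,\rho$. ∎

If $\sqrt n\,\beta\le\rho$, we use whichever of Hedge and LHM has the better bound. Otherwise
$$\sqrt n\,\rho>\rho^2/\beta\ge\sqrt{\beta T}\ge(\beta^2T)^{1/3},$$
and Hedge suffices. This proves the upper bounds in Theorems 1 and 2.

**Remark 1.** LHM takes $O(n)$ arithmetic operations per step, and its state changes only when the reading changes. Every site that receives the counter's updates can therefore run it without further communication.

### 3.2 Lower Bounds

The usual way to prove a lower bound is to give each payoff mean zero conditionally on everything the forecaster has seen. Unbiasedness limits this method. For a random instance of that kind,
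$$\mathbb E[p_i^{t+1}P_i^t]=\mathbb E[p_i^{t+1}Y_i^t]=0,$$
so $\mathbb E(P_i^T)^2\le T$. To exceed $\sqrt T$ with two experts, we must allow the payoffs to be predictable and make the predictions useless.

The first tool is a random variable that has one conditional mean given the truth and another given the observation.

**Lemma 3.** *Let $I\in\{0,\dots,K\}$ have probabilities $\pi_i>0$, and let $J=I\pm\frac12$ with an independent fair sign. Suppose $f,g\ge0$ and $\mathbb Ef(I)=\mathbb Eg(J)=\bar f$. Then there is a function $h$ such that*
$$\mathbb E[h(I,J)\mid I]=f(I),\qquad\mathbb E[h(I,J)\mid J]=g(J),\qquad|h(i,\cdot)|\le2\bar f/\pi_i .$$

*Proof.* Let $F_i=\mathbb E[f(I)1_{I<i}]$ and $G_i=\mathbb E[g(J)1_{J<i}]$. Both lie in $[0,\bar f]$. Put
$$h(i,i-\tfrac12)=\frac{2(G_i-F_i)}{\pi_i},\qquad h(i,i+\tfrac12)=\frac{2(F_{i+1}-G_i)}{\pi_i}.$$
These two values average to $f(i)$. Also $\mathbb E[h\,1_{J=i+1/2}]=G_{i+1}-G_i=\mathbb E[g(J)1_{J=i+1/2}]$. This includes $i=-1$ and $i=K$, because $F_0=G_{-1}=0$ and $F_{K+1}=G_{K+1}=\bar f$. ∎

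**Lemma 4.** *For each integer $K\ge1$ there is a finitely supported triple $(\theta,\tilde\theta,\xi)$ with $\theta\in[0,1]$, $\xi\in\{\pm1\}$, $\Pr[\theta=0]=\frac12$ and $|\tilde\theta-\theta|\le1/(2K^2)$, such that*
$$\mathbb E[\tilde\theta\mid\theta]=\theta,\qquad\mathbb E[4K\xi\mid\theta]=1,\qquad\mathbb E[\xi\mid\tilde\theta]=\mathbb E[\theta\mid\tilde\theta].$$

*Proof.* Take $\pi_0=\frac12$ and $\pi_i=\frac1{2K}$ for $1\le i\le K$. Let $\theta=\frac I{K(K+1)}$ and $\tilde\theta=\frac J{K(K+1)}$, so that $\mathbb E\theta=\frac1{4K}$. Apply Lemma 3 with $f\equiv\frac1{4K}$ and $g(J)=\mathbb E[\theta\mid J]$. Then $|h|\le1$. Given $(I,J)$, draw $\xi$ with mean $h(I,J)$. ∎

We write $\bar\theta=\mathbb E[\theta\mid\tilde\theta]$. For a fair sign $s$, the quantity $4K\xi s$ is an unbiased report of $s$. Yet it predicts $s$ with advantage only $\bar\theta$, which a downward drift $\theta$ cancels.

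Reporting every step of a random walk this way would accumulate too much error. We will use such reports only on pairs of steps that cancel, and estimate the other steps from their predecessors.

A *signed tiling* of $\{1,\dots,b\}$ consists of signs $s\in\{\pm1\}^b$ and a partition into *monomers* $\{j\}$ and *dimers* $\{j-1,j\}$. The two signs in each dimer must be opposite. Choose a signed tiling uniformly at random. Given the partition, the first signs of the tiles are independent and fair. Given $s$, all compatible partitions are equally likely.

Let $\mu_j$ indicate that $\{j\}$ is a tile, and let $\nu_j$ indicate that $\{j-1,j\}$ is a tile. Define linear forms by $L_1(y)=y_1$ and, for $j\ge2$,
$$L_j(y)=(1-\mu_j)y_j+(\mu_j-2\nu_j)y_{j-1}-\nu_j\mu_{j-2}(y_{j-1}-y_{j-2}).$$
Here and below, terms involving the index $j-2$ are omitted when $j=2$. Observe that if $j\ge2$ is a monomer, then $L_j$ does not involve $y_j$.

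**Lemma 5.** *We have $\mathbb E[L_j(s)\mid s]=s_j$ for all $j$, and $\mathbb E|\sum_js_j|\ge\sqrt b/5$.*

*Proof.* Fix $s$ and $j\ge2$. If $s_j=s_{j-1}$, then $\nu_j=0$ and $L_j(s)=s_j$. Otherwise
$$L_j(s)=s_j\big(1-2\mu_j+2\nu_j+2\nu_j\mu_{j-2}1_{s_{j-2}=s_j}\big).$$
The compatible partitions containing $\{j\}$ are of two kinds.

- Those containing $\{j-1\}$. Merging the two monomers maps them bijectively to the compatible partitions with $\nu_j=1$.
- Those containing $\{j-2,j-1\}$. These exist only if $s_{j-2}=s_j$. In that case, sliding the dimer one place to the right maps them bijectively to the compatible partitions with $\nu_j\mu_{j-2}=1$.

Hence the bracket has conditional mean $1$.

For the second claim, splitting the dimer that contains $j$ is an at most two-to-one map into partitions where $j$ is a monomer. So $\mathbb E\mu_j\ge\frac13$. Dimers contribute nothing to $\sum_js_j$. By Khinchine's inequality [2], a sum of $m$ independent fair signs has expected absolute value at least $\sqrt{m/2}$. Thus
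$$\mathbb E\Big|\sum_js_j\Big|\ge\mathbb E\sqrt{\tfrac12\textstyle\sum_j\mu_j}\ \ge\ \frac{\mathbb E\sum_j\mu_j}{\sqrt{2b}}\ge\frac{\sqrt b}5 .\qquad∎$$

The next lemma completes the proof of Theorem 1.

**Lemma 6.** *For every $n\ge2$, $V(n,T,\beta)=\Omega(\rho)$.*

*Proof.* The bound $\Omega(\sqrt T)$ holds even for exact readings [2]. Let
$$K=\lceil\sqrt{T/\beta}\,\rceil,\qquad\ell=\lfloor\beta/(6400K)\rfloor .$$
If $\ell=0$, then $\beta^3=O(T)$ and we are done. Otherwise $\ell=\Theta(\beta^{3/2}T^{-1/2})$. Use $b=\lfloor T/\ell\rfloor\ge6400$ blocks of length $\ell$, followed by zero payoffs and exact readings. All experts except the first have payoff $0$ and reading $0$ throughout.

*The instance.* Draw a signed tiling and, independently, the triple of Lemma 4. Expert 1 earns $(s_j-\theta)/2$ at every step of block $j$. Let $\hat s_j=s_j$ on monomers and $\hat s_j=4K\xi s_j$ on dimers. For $t=(j-1)\ell+\tau$ with $0\le\tau<\ell$, define
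$$2Y^t_1=\ell\sum_{i<j}\hat s_i+\tau L_j(\hat s)-\tilde\theta\,t .$$
The true value is $2P_1^t=\ell\sum_{i<j}s_i+\tau s_j-\theta t$.

*The counter is valid given $(s,\theta)$.* Conditionally on $s$, $\theta$ and the partition, $\hat s$ has mean $s$ and $\tilde\theta$ has mean $\theta$. Averaging over the partition with Lemma 5 gives $\mathbb E[Y^t_1\mid s,\theta]=P^t_1$.

Complete dimers cancel in $\sum_{i<j}(\hat s_i-s_i)$, so at most one term survives. The coefficients of $L_j$ have absolute sum at most $5$. Hence
$$2|Y_1^t-P_1^t|\le(4K+1)\ell+(20K+1)\ell+\frac T{2K^2}\le2\beta .$$
We have therefore defined a distribution over valid instances.

*The forecaster gains nothing after block 1.* Fix $j\ge2$. Let $\mathcal F_j$ be generated by $\tilde\theta$, the partition, the products $\xi s_i$ on all dimers, and the signs of the monomers before $j$. Every reading available for a decision in block $j$ is $\mathcal F_j$-measurable.

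Multiplying all dimer signs by a fixed sign preserves the law of the signed tiling. So the tiling with its dimer signs multiplied by $\xi$ is independent of $(\theta,\tilde\theta,\xi)$. It follows that
$$\mathbb E[\xi\mid\mathcal F_j]=\mathbb E[\theta\mid\mathcal F_j]=\bar\theta\ge0 .$$
If $j$ is a monomer, then $\mathbb E[s_j\mid\mathcal F_j]=0$. Otherwise $\mathbb E[s_j\mid\mathcal F_j]=(\xi s_j)\bar\theta\le\bar\theta$. In both cases $\mathbb E[s_j-\theta\mid\mathcal F_j]\le0$. Thus every forecaster has expected total payoff at most $\ell$.

*The best expert gains much more.* Restrict to the event $\theta=0$ and use the symmetry of $s$. The best expert's expected payoff is at least
$$\frac\ell8\,\mathbb E\Big|\sum_js_j\Big|\ge\frac{\ell\sqrt b}{40}.$$
Since $b\ge6400$, the expected regret is at least $\ell\sqrt b/80=\Omega(\sqrt{\ell T})=\Omega((\beta^3T)^{1/4})$. ∎

For $n$ experts we apply Lemma 3 a second time. Each expert receives a hidden amplitude that has bounded second moment but is occasionally large, and the best expert is one with a large amplitude. This gives the lower bound of Theorem 2, proved in Appendix A.

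**Remark 2.** We let the law of the readings depend on future payoffs. With real-valued payoffs, our lower bounds also hold for counters that run online. The hard instances are indexed by finitely many real parameters. Prepend a step in which expert 1 receives a payoff $x\in[0,\varepsilon]$ that encodes these parameters, and add one Bernoulli$(x)$ bit to all its later readings. The resulting counter is online and unbiased, and has accuracy $\beta+1$. With probability at least $1-\varepsilon$, its later readings are the original ones.

## 4 Memoryless model

Hedge is memoryless, so Lemma 1 gives the upper bound in Theorem 3. The lower bound shows that the second-order term in that lemma is unavoidable. A memoryless forecaster with regret $R$ must change its preference over a range of $O(R)$ in the reading, so its response must be curved. The counter exploits this by being noisy exactly when the curvature hurts.

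*Proof of the lower bound in Theorem 3.* Consider a memoryless forecaster with worst-case expected regret $R$. By Lemma 6, $R=\Omega(\beta)$. Put $H=\lfloor T/2\rfloor$ and $L=\lceil4R/\beta\rceil=O(R/\beta)$. If $16L\beta>H$, then $R=\Omega(T)$ and we are done. So assume $16L\beta\le H$.

All experts except the first have payoff and reading $0$, and all payoffs after time $2H$ are $0$. Let $f_t(y)$ be the probability of choosing expert 1 at step $t+1$ when $Y^t_1=y$.

Let $W_t$ be a random walk with fair steps $\pm\frac12$. We use payoffs with $P^t_1=y_t+W_t$, where $y_t$ is deterministic and has steps of size at most $\frac12$. For integers $i$ put $F_t(i)=\mathbb Ef_t(i\beta+W_t)$, and extend $F_t$ by linear interpolation. Sums over $t$ below run over $H\le t<2H$.

*The response has a large slope.* Let $y_t=0$ for $t\le H$. Afterwards let $y_t=\pm\beta u_t$, where $u_t=L(t-H)/H$ and the sign is fixed. The counter reports $W_t$ plus an unbiased random rounding of $y_t$ to adjacent points of $\beta\mathbb Z$.

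The forecaster's expected payoff is $\pm(L\beta/H)\sum_tF_t(\pm u_t)$. Over the two signs, the best expert's expected payoffs sum to at least $L\beta$. The two regrets sum to at most $2R\le L\beta/2$. Therefore
$$\sum_t\big(F_t(u_t)-F_t(-u_t)\big)\ge H/2. \tag{6}$$

*The response has small curvature.* Fix an integer $i$ with $|i|<8L$. Let $y_t$ move linearly to $i\beta$ during the first $H$ steps and then remain there. Write
$$\partial^2f_t(y)=f_t(y+\beta)-2f_t(y)+f_t(y-\beta).$$
The counter is exact, except when $t\ge H$ and $p_1^{t+1}\,\partial^2f_t(P^t_1)<0$. In that case it reports $P_1^t\pm\beta$ with a fair sign.

In the first half the forecaster earns at most $\max\{i\beta,0\}$ in expectation, and the best expert earns at least this much overall. For $t\ge H$, the forecaster's expected payoff at step $t+1$ is $-\frac18\mathbb E|\partial^2f_t(P^t_1)|$. Hence
$$\sum_t|F_t(i+1)-2F_t(i)+F_t(i-1)|\le8R. \tag{7}$$

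*Conclusion.* Let $C_t$ be the sum of the absolute second differences of $F_t$ over $|i|<8L$. Since $0\le F_t\le1$, one of its $16L$ slopes on $[-8L,8L]$ is at most $1/(16L)$. So all of them are at most $1/(16L)+C_t$, and
$$F_t(u_t)-F_t(-u_t)\le\tfrac18+2LC_t .$$
By (6) and (7), $H/2\le H/8+256L^2R$. As $L=O(R/\beta)$, this gives $R^3=\Omega(\beta^2T)$. Lemma 6 supplies the term $\sqrt T$. ∎

## A Proof of the Lower Bound in Theorem 2

We first build a Gaussian instance, ignoring the almost-sure bounds on payoffs and errors. We then rescale it and restore those bounds.

### A.1 Two Lemmas

**Lemma 7.** *For integers $A,\kappa\ge1$ there is a finitely supported triple $(a,\tilde a,\zeta)$ with the following properties.*

1. *$1\le a\le A$, $\ \sigma^2:=\mathbb Ea^2\le2$, and $\Pr[a\ge A/2]\ge1/(2A^2)$.*
2. *$\mathbb E[\tilde a\mid a]=\mathbb E[\zeta\mid a]=a$ and $\mathbb E[a\zeta\mid\tilde a]=\sigma^2$.*
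3. *$|\tilde a-a|\le1/(2\kappa)$ and $|\zeta|\le8\kappa A^2$. Given $\tilde a$, the pair $(a,\zeta)$ takes at most two values.*

*Proof.* Let $I\in\{0,\dots,\kappa(A-1)\}$, $a=1+I/\kappa$ and $\tilde a=1+J/\kappa$. For $i\ge1$ set
$$\pi_i=\frac1{\kappa A^2(1+i/\kappa)} .$$
These probabilities sum to at most $(A-1)/A^2\le\frac14$, and we put the remaining mass at $0$. The indices $i\ge1$ contribute at most $1$ to $\mathbb Ea^2$, so $\sigma^2\le2$.

If $A\le2$, then $a\ge A/2$ always. If $A\ge3$, at least $\kappa A/2$ values of $a$ lie in $[A/2,A]$, and each has probability at least $1/(\kappa A^3)$. This proves item 1.

For items 2 and 3, apply Lemma 3 with $f(I)=a^2$ and $g\equiv\sigma^2$, and put $\zeta=h(I,J)/a$. ∎

**Lemma 8.** *A real random variable $\delta$ with mean zero can be coupled to a variable $\delta'\in[-\beta,\beta]$ with mean zero so that $\Pr[\delta'\ne\delta]\le\mathbb E[|\delta|1_{|\delta|>\beta}]/\beta$.*

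*Proof.* Clip $\delta$ to $[-\beta,\beta]$ and let $e$ be the resulting mean. Then $|e|\le\mathbb E(|\delta|-\beta)_+$. Independently, with probability $|e|/(\beta+|e|)$, replace the clipped value by $-\beta\operatorname{sign}(e)$. The mean is now zero, and the probability of any change is at most $\Pr[|\delta|>\beta]+|e|/\beta$. ∎

### A.2 The Construction for One Expert

Set
$$K=\lceil\sqrt{T/\beta}\,\rceil,\qquad\ell=\max\{1,\lfloor\beta/K\rfloor\},\qquad\kappa=\lceil\rho/\beta\rceil,$$
$$A=\big\lfloor\min\{\sqrt{n-1},\ (\beta^2T)^{1/3}/\rho\}\big\rfloor,\qquad m=A^2,\qquad\Lambda=4\sqrt{\ln T}.$$
If $A=0$, then $\Phi=O(\rho)$ and Lemma 6 suffices. So assume $A\ge1$, which gives $A\rho=\Omega(\Phi)$.

We have $\ell T\le\rho^2$, $\ell T=\Omega(\rho^2)$ and $\kappa\le2\rho/\beta$. These bounds and the definitions give
$$\kappa A^3\ell\le2\beta,\qquad\frac{\sqrt{\ell T}}\kappa\le\beta,\qquad K(\ell-1)\le\beta,\qquad\frac T{K^2}\le\beta,\qquad m\ell\le T. \tag{8}$$

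A block has $\ell$ steps, and an *epoch* has $m$ blocks. We use the $T'\ge T/2$ steps that lie in complete epochs, followed by zero payoffs and exact readings.

Draw the triples of Lemmas 4 and 7 independently. Write $\omega$ for all six variables and $z=(\tilde a,\tilde\theta)$. Independently, draw a standard Gaussian $g_j$ for each block $j$. Let $\bar g_j$ be the average of these Gaussians over the epoch containing block $j$. At each step of block $j$ the expert earns
$$v_j-\Lambda\theta,\qquad\text{where}\quad v_j=a\bar g_j+\sigma(g_j-\bar g_j).$$
Given $\omega$, the variable $v_j$ is centered Gaussian with variance at most $a^2/m+\sigma^2\le3$.

Consider a time $t=(j-1)\ell+\tau$ with $0\le\tau<\ell$. We assign it to the epoch of block $j$, and let $r$ be the number of earlier blocks in that epoch. Put
$$W_t=\ell\sum_{i<j-r}g_i,\qquad B_t=\sigma\ell\sum_{j-r\le i<j}(g_i-\bar g_j).$$
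The cumulative payoff $S_t$ and our preliminary reading $X_t$ are
$$\begin{aligned}S_t&=aW_t+a\,\ell r\bar g_j+B_t+\tau v_j-\Lambda\theta t,\\ X_t&=\tilde aW_t+E_t-\Lambda\tilde\theta t,\qquad\text{where}\quad E_t=\zeta\,\ell r\bar g_j+B_t+4K\xi\tau v_j .\end{aligned}$$
Lemmas 4 and 7 give $\mathbb E[X_t\mid a,\theta,g]=S_t$.

Condition on $\omega$. The variables $W_t$, $\ell r\bar g_j$, $B_t$ and $\tau v_j$ have standard deviations at most $\sqrt{\ell T}$, $\ell A$, $\sqrt2\,\ell A$ and $\sqrt3(\ell-1)$, respectively. By (8), $E_t$ is centered Gaussian with standard deviation $O(\beta)$. Likewise, $X_t-S_t$ is Gaussian with standard deviation $O(\beta)$, and its mean has absolute value at most $\Lambda\beta$.

### A.3 Hiding the Parameters

We add noise so that the readings reveal nothing about $\omega$ beyond $z$. Given $\omega$, the covariance matrix of $X=(X_t)_{t<T'}$ is $\tilde a^2\operatorname{Cov}(W)+C_\omega$, where
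$$C_\omega=\Gamma+\Gamma^\top+\operatorname{Cov}(E),\qquad\Gamma_{t,t'}=\operatorname{Cov}(\tilde aW_t,E_{t'}).$$

The variable $E_{t'}$ involves only the Gaussians of its own epoch. So $\Gamma_{t,t'}=0$ unless $t$ lies in a later epoch than $t'$, in which case it equals a number $\chi_{t'}$ that does not depend on $t$. One epoch's contribution to $\tilde aW_t$ has standard deviation $\tilde a\ell A=O(\beta)$. Hence $|\chi_{t'}|=O(\beta^2)$.

Number the epochs in binary, using strings of equal length $O(\ln T)$. One epoch is later than another exactly when their labels begin with $x1$ and $x0$, respectively, for some string $x$. This string is unique. Thus $\Gamma=U_1U_0^\top$, where
$$\begin{aligned}(U_1)_{t,x}&=\beta\cdot1\{\text{the epoch of }t\text{ begins with }x1\},\\ (U_0)_{t,x}&=(\chi_t/\beta)\cdot1\{\text{the epoch of }t\text{ begins with }x0\}.\end{aligned}$$
Since $(U_1-U_0)(U_1-U_0)^\top\succeq0$, we have
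$$C_\omega\preceq Q_\omega:=U_1U_1^\top+U_0U_0^\top+\operatorname{Cov}(E).$$
The matrix $Q_\omega$ is positive semidefinite, and its diagonal entries are $O(\beta^2\ln T)$.

For fixed $z$, these matrices depend only on $(a,\zeta,\xi)$, which takes at most four values. Let $Q_z$ be the sum of the corresponding matrices $Q_\omega$. Define $Y=X+N$, where, given $\omega$, the vector $N$ is a centered Gaussian independent of $g$ with covariance $Q_z-C_\omega\succeq0$.

The diagonal of $C_\omega$ is nonnegative, so each $N_t$ has variance $O(\beta^2\ln T)$. We have arranged three properties:

- **(a)** $\mathbb E[Y_t\mid a,\theta,g]=S_t$.
- **(b)** Given $\omega$, the error $Y_t-S_t$ is Gaussian, with mean and standard deviation of size $O(\beta\sqrt{\ln T})$.
- **(c)** Given $\omega$, the vector $Y$ has a Gaussian law that depends only on $z$. In particular, $Y$ and $\omega$ are independent given $z$.

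### A.4 The Forecaster's Payoff

Fix $t$ such that step $t+1$ lies in block $j$. We compute $\operatorname{Cov}(v_j,Y_{t'}\mid\omega)$ for $t'\le t$. It is zero if $t'$ lies in an earlier epoch.

Otherwise, let $j',r',\tau'$ be the indices associated with $t'$. For $i\ne j$ in the same epoch, $\operatorname{Cov}(v_j,g_i-\bar g_j\mid\omega)=-\sigma/m$. Also $\operatorname{Cov}(v_j,\bar g_j\mid\omega)=a/m$. Therefore
$$\operatorname{Cov}(v_j,Y_{t'}\mid\omega)=(a\zeta-\sigma^2)\frac{\ell r'}m+4K\xi\tau'\operatorname{Cov}(v_j,v_{j'}\mid a).$$
So the vector of these covariances has the form $(a\zeta-\sigma^2)\mathbf b+\xi\mathbf c_a$, where $\mathbf b$ is fixed and $\mathbf c_a$ depends only on $a$.

Let $\Sigma_z$ be the covariance of $Y_{\le t}$ given $z$, and let $\Sigma_z^+$ be its pseudoinverse. Put $\hat Y=\Sigma_z^+(Y_{\le t}-\mathbb E[Y_{\le t}\mid z])$. Gaussian regression and (c) give
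$$\mathbb E[v_j\mid\omega,Y_{\le t}]=\big\langle(a\zeta-\sigma^2)\mathbf b+\xi\mathbf c_a,\ \hat Y\big\rangle .$$

Now average over $(a,\zeta)$. By (c) and the independence of the two triples, its law given $(z,\xi,Y_{\le t})$ is its law given $\tilde a$. The first term therefore vanishes by Lemma 7, and
$$\mathbb E[v_j\mid z,\xi,Y_{\le t}]=\xi G,\qquad\text{where}\quad G=\big\langle\mathbb E[\mathbf c_a\mid\tilde a],\hat Y\big\rangle .$$
Given $z$, the variable $G$ is centered Gaussian. By Jensen's inequality, its variance is at most $\mathbb E[v_j^2\mid z]\le3$. Averaging over $(\theta,\xi)$ with Lemma 4, we conclude that
$$\mathbb E[v_j-\Lambda\theta\mid z,Y_{\le t}]=\bar\theta\,(G-\Lambda)\le(G-\Lambda)_+. \tag{9}$$

Use $m\le n-1$ independent copies of this construction as experts. Give the remaining experts payoff and reading $0$. By independence, (9) still holds after conditioning on the other copies. Since $\mathbb E(G-\Lambda)_+\le e^{-\Lambda^2/6}\le T^{-2}$ and $m\le T$, every forecaster has expected total payoff at most $1$.

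### A.5 The Best Expert, and Rescaling

For each copy, $S_{T'}=a\ell\sum_jg_j-\Lambda\theta T'$. The events
$$\theta=0,\qquad a\ge A/2,\qquad \ell\sum_jg_j\ge\sqrt{\ell T'}$$
are independent, with probabilities at least $\frac12$, $\frac1{2m}$ and $\frac17$. So with probability at least $1-e^{-1/28}$, all three hold for some copy. As one expert has payoff zero, the best expert's expected payoff is $\Omega(A\sqrt{\ell T})=\Omega(\Phi)$.

Divide all payoffs and readings by $C_0\ln T$, where $C_0$ is a large absolute constant. Every forecaster now has expected regret at least $\Omega(\Phi/\ln T)-1$.

It remains to make the instance valid. Let $\mathcal G$ be generated by the variables $(a,\theta,g)$ of all copies, so that $\mathcal G$ determines the payoffs. If some payoff lies outside $[-1,1]$, replace the whole instance by the zero instance. Otherwise, apply Lemma 8 conditionally on $\mathcal G$ to each coordinate of each reading's error. Property (a) permits this. Given $\mathcal G$, the result is a valid instance.

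There are at most $T^2$ random payoffs and at most $T^2$ random errors. By (b), Gaussian tail bounds and a union bound, we can choose $C_0$ so that the probability of any modification is at most $T^{-4}$. The realized regret has second moment $O(T^4)$ both before and after the modification. By the Cauchy–Schwarz inequality, its expectation changes by $O(1)$.

Hence $V(n,T,\beta)\ge\Omega(\Phi/\ln T)-O(1)$. Lemma 6 gives $V(n,T,\beta)=\Omega(1)$, which absorbs the additive constant. This completes the proof of Theorem 2. ∎
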